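\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}}

\title{\bf Coresets for Euclidean Clustering:\\ An Elementary Analysis of Importance Sampling}
\author{Claude}
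\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coreset for \kzC{} is a small weighted point set on which every choice of $k$ centers has nearly the same cost as on the input. Huang and Vishnoi (STOC 2020) proved that in $\R^d$ one can quickly construct coresets whose size is near-linear in $k$ and independent of $d$. We give a short, self-contained proof of their theorem, including both size bounds, the failure probability and the running time, and we save a factor of $\log k$. The algorithm samples once, and the analysis is a union bound over a single net. The net comes from the perceptron argument: up to a small relative error, the squared distances from any center to $m$ given points lie in one of $m^{O(1/\eps^2)}$ three-dimensional subspaces of $\R^m$. The proof needs no terminal embedding, VC-type sampling theorem, iterated size reduction, ring decomposition or chaining.
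\end{abstract}

\section{Introduction}

We revisit dimension-independent coresets for Euclidean \kzC{}. Throughout, $z\ge 1$ is a fixed real number. Hidden constants depend on $z$ alone, and $s\lesssim t$ means $s=O(t)$.

\paragraph{\kzC{} in $\R^d$.}
Let $X$ consist of $n$ points of $\R^d$, and let $\calC$ be the family of \emph{center sets}, that is, nonempty subsets of $\R^d$ with at most $k$ points. Write $d(x,C)=\min_{c\in C}\|x-c\|$ for the Euclidean distance from $x$ to $C$. The problem asks for a $C\in\calC$ minimizing
\[
\cost_z(X,C):=\sum_{x\in X}d^z(x,C).
\]
We denote the minimum by $\OPT_z$. The cases $z=1$ and $z=2$ are \textsc{$k$-Median} and \textsc{$k$-Means}.

\paragraph{Coresets.}
A coreset can stand in for $X$ whichever centers are proposed.

\begin{definition}[\textbf{Coreset~\cite{LS10,FL11}}]
A finite set $S\subseteq\R^d$ with weights $w:S\to\R_{\ge0}$ is an $\eps$-coreset of $X$ if
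\[
\sum_{x\in S}w(x)\,d^z(x,C)\in(1\pm\eps)\,\cost_z(X,C)\qquad\text{for all }C\in\calC.
\]
\end{definition}

\noindent
The main theorem of Huang and Vishnoi~\cite[Theorem 5.1]{HV20} constructs, with probability at least $1-\delta$, an $\eps$-coreset of size\footnote{As usual, $\log k$ is read as $\max\{1,\log k\}$.}
\begin{equation}\label{eq:HVsize}
O\Big(\min\big\{\eps^{-2z-2},\,2^{2z}\eps^{-4}k\big\}\cdot k\log k\,\log\frac{k}{\eps\delta}\Big)
\end{equation}
in time
\begin{equation}\label{eq:HVtime}
O\big(ndk+nd\log(n/\delta)+k^2\log^2n+\log^2(1/\delta)\log^2n\big).
\end{equation}
Their proof combines the projection of Sohler and Woodruff~\cite{SW18}, weak coresets for subspace approximation, terminal embeddings~\cite{NN19}, and two versions of the Feldman--Langberg framework~\cite{FL11}. We show that the theorem can be proved without any of these.

\subsection{Our contributions}

\begin{theorem}[\textbf{Informal, see Theorem~\ref{thm:main}}]
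One round of importance sampling, running in time $O(ndk+nd\log(n/\delta))$, yields with probability at least $1-\delta$ an $\eps$-coreset of size $O\big(\Lambda\,\eps^{-4}k\log\frac{k}{\eps\delta}\big)$, where
\begin{equation}\label{eq:Lambda}
\Lambda:=\min\{\eps^{-z},k\}^{\max\{0,\,1-2/z\}}.
\end{equation}
\end{theorem}

\noindent
Since $\Lambda\le\eps^{-(2z-2)}$ and $\Lambda\le k$, this gives both branches of~\eqref{eq:HVsize} at once. The contribution is the proof; smaller coresets are known through longer arguments (Table~\ref{tab:proofs}). We import only the inequalities of Chebyshev, Chernoff and Hoeffding, and the fact that $M$ planes cut $\R^3$ into $O(M^3)$ pieces.

\begin{table}[t]
\centering\small
\caption{Dimension-independent coresets and the tools behind them. Sizes omit logarithms.}
\label{tab:proofs}
\begin{tabular}{llp{7.4cm}}
\toprule
Reference & Size & Main tools\\
\midrule
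\cite{HV20} & $\min\{k\eps^{-2z-2},k^2\eps^{-4}\}$ & subspace approximation, terminal embedding, Feldman--Langberg framework\\
\cite{BJKW21} & $\min\{k\eps^{-O(z)},k^2\eps^{-4}\}$ & iterated size reduction, terminal embedding, Feldman--Langberg framework\\
\cite{CSS21} & $k\eps^{-2-\max\{2,z\}}$ & rings and groups, terminal embedding\\
\cite{CLSS22,CLSSS22,HLW24} & $k\eps^{-2}\min\{\eps^{-z},k^{z/(z+2)}\}$ & rings and groups, dimension reduction, chaining\\
\cite{BCPSS24} & the same, for $z\in\{1,2\}$ & symmetrization, bands and types, chaining\\
This paper & $\Lambda k\eps^{-4}$ & symmetrization, perceptron argument\\
\bottomrule
\end{tabular}
\end{table}

The simplest earlier route that we know is that of Braverman, Jiang, Krauthgamer and Wu~\cite{BJKW21}. It is short once two substantial theorems are granted: the terminal embedding of Narayanan and Nelson, and the Feldman--Langberg framework with its underlying VC theory. It then applies them for $O(\log^*n)$ rounds with varying accuracy. Our proof replaces the embedding by the one-paragraph Lemma~\ref{lm:subspaces}, the framework by a direct union bound, and the iteration by a symmetrization step.

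\subsection{Other related works}

Most of our ingredients have clear precedents. Importance sampling for clustering is due to Langberg and Schulman~\cite{LS10} and Feldman and Langberg~\cite{FL11}. Our distribution is that of the first stage of~\cite{HV20}, with its two terms rebalanced. Subtracting the cost of the nearest approximate center, and treating far points separately, goes back to~\cite{FL11,CSS21}. For $z>2$, the factor $\eps^{2-z}$ in $\Lambda$ appears in~\cite{CSS21}, and the factor $k^{1-2/z}$ appears in work of Hu, Huang, Li and Xu on doubling metrics~\cite{HHLX26}. That paper and~\cite{PSS26} also avoid rings, by sampling pairs of points.

Symmetrization is classical~\cite{VC71,Pol84} and was used for clustering coresets in~\cite{CLSS22}. Bansal et al.~\cite{BCPSS24} use it, as we do, to let the net depend on the sample. They prove that one round of sampling suffices for $z\in\{1,2\}$.

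The closest precedent for our geometric lemma is~\cite[Lemma 5]{CLSSS22}. It starts from the input point nearest to a center and greedily finds $O(\eps^{-2})$ input points whose span captures the relevant inner products. That span is then discretized at each relevant scale. We use the same starting point, but take perceptron steps of fixed length~\cite{Nov62}. Deriving covering numbers from mistake bounds in this way is an idea found in Zhang~\cite{Zha02}.

What we add is the observation that fixed steps leave only three linear parameters per center. Counting the pieces of a plane arrangement then handles all distance scales and all values of the cost together, so that neither clusters nor center sets have to be sorted by scale.

\section{Normalized costs}\label{sec:notions}

Call $A\subseteq X$ a \emph{reference set} if $|A|\lesssim k$ and $\cost_z(X,A)\lesssim\OPT_z$. Fix one with $\cost_z(X,A)>0$, so that every center set has positive cost. Let $a(x)$ be a point of $A$ nearest to $x$, and let $X_a=\{x\in X:a(x)=a\}$, which contains $a$. Define a probability distribution on $X$ by
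\begin{equation}\label{eq:p}
p(x):=\frac12\left(\frac{d^z(x,A)}{\cost_z(X,A)}+\frac1{|A|\,|X_{a(x)}|}\right).
\end{equation}

\begin{definition}[\textbf{Normalized costs}]
For $C\in\calC$, $a\in A$ and $x\in X$, let
\[
f_C(x):=\frac{d^z(x,C)}{p(x)\,\cost_z(X,C)},\qquad
g_C(x):=\frac{d^z(a(x),C)}{p(x)\,\cost_z(X,C)},\qquad
h_a(x):=\frac{\mathbf 1[x\in X_a]}{p(x)\,|X_a|}.
\]
\end{definition}

\noindent
For $x$ drawn from $p$ we have $\E f_C=\E h_a=1$. We need three further properties.

\begin{observation}[\textbf{Properties of normalized costs}]\label{ob:basic}
For every $C\in\calC$, pointwise on $X$:
\begin{enumerate}
\item[(a)] $1+f_C$ and $1+g_C$ are within a constant factor of each other, and $|f_C-g_C|\lesssim(1+f_C)^{1-1/z}$;
\item[(b)] $g_C=\sum_{a\in A}\lambda_ah_a$ for some numbers $\lambda_a\ge0$ with $\sum_a\lambda_a\lesssim1$;
\item[(c)] $h_a\le2|A|$ for all $a\in A$, and $f_C\lesssim k$.
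\end{enumerate}
\end{observation}

\begin{proof}
By the triangle inequality and the first term of~\eqref{eq:p},
\[
\big|f_C(x)^{1/z}-g_C(x)^{1/z}\big|^z\le\frac{d^z(x,A)}{p(x)\,\cost_z(X,C)}\le\frac{2\,\cost_z(X,A)}{\cost_z(X,C)}\lesssim1.
\]
Together with $|s^z-t^z|\le z|s-t|\max\{s,t\}^{z-1}$ for $s,t\ge0$, this gives (a). For (b), take $\lambda_a=|X_a|\,d^z(a,C)/\cost_z(X,C)$; then $\sum_a\lambda_a=\E g_C\lesssim\E(1+f_C)=2$. The second term of~\eqref{eq:p} gives $h_a\le2|A|$, and then $f_C\lesssim1+g_C\lesssim k$ by (a) and (b).
\end{proof}

\noindent
Let $x_1,\dots,x_m$ be drawn from $p$ and let $\sigma_1,\dots,\sigma_m$ be uniform in $\{-1,1\}$, all independently. For $b:X\to\R$, write
\[
\avg(b):=\frac1m\sum_{i=1}^mb(x_i),\qquad \avg_\sigma(b):=\frac1m\sum_{i=1}^m\sigma_i\,b(x_i).
\]
With weights $1/(m\,p(x_i))$, the sample is an $\eps$-coreset exactly when $|\avg(f_C)-1|\le\eps$ for all $C\in\calC$.

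\section{Prior results on concentration, arrangements and seeding}

\begin{fact}[\textbf{Chernoff and Hoeffding bounds}]\label{fact:tails}
A sum $Y$ of independent $[0,1]$-valued variables with $\E Y=\mu$ satisfies $\Pr[Y\ge2\mu]\le e^{-\mu/3}$ and $\Pr[Y\le\mu/2]\le e^{-\mu/8}$. For a fixed sample and a function $b$ with $\avg(b^2)\le V$,
\[
\Pr_\sigma\big[|\avg_\sigma(b)|>\eps\big]\le2\exp\big(-m\eps^2/(2V)\big).
\]
\end{fact}

\begin{fact}[\textbf{Planes in $\R^3$~\cite[Section 6.1]{Mat02}}]\label{fact:planes}
An arrangement of $M\ge1$ planes in $\R^3$ has $O(M^3)$ faces of all dimensions. Hence $M$ affine inequalities on a space of dimension at most $3$ have $O(M^3)$ possible patterns of truth values.
\end{fact}

\noindent
Like earlier constructions, ours starts from a constant-factor solution, which is normally taken as a black box. To certify the running time for all $z$ and $\delta$, we reprove the following in Section~\ref{sec:seeding}.

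\begin{lemma}[\textbf{Seeding, after~\cite{AV07,ADK09}}]\label{lm:seeding}
In time $O(ndk+nd\log(1/\delta))$ one can compute a set $A\subseteq X$ of size $O(k)$ that, with probability at least $1-\delta/2$, satisfies $\cost_z(X,A)\le2\cdot6^z\,\OPT_z$.
\end{lemma}

\section{Technical overview}

\paragraph{Removing $n$.}
Symmetrization reduces the coreset property to a bound on $\avg_\sigma(f_C)$ for all $C$. We may then freeze the sample, after which a center set matters only through its values at $m$ points.

\paragraph{Removing $d$.}
Describe a center by its nearest sample point, its direction from that point, and its distance $\ell$. The perceptron replaces the direction by a sum of at most $\eps^{-2}$ steps along directions defined by the sample. Once these discrete choices are made, the squared distances are quadratic in $\ell$, so they range over a three-dimensional subspace. This gives a net of logarithmic size $O(k\eps^{-2}\log m)$.

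\paragraph{Keeping the size linear in $k$.}
The second moment of $f_C$ may be of order $k$, so a plain union bound would require $m\ge k^2$. The large part of $f_C$ is $g_C$, however, and all the $g_C$ are combinations of the same $O(k)$ functions $h_a$. Only $f_C-g_C$ needs the net. Apart from a negligible piece, its second moment is $O(\Lambda)$. It is therefore enough that $m\eps^2/\Lambda$ exceed a constant times $k\eps^{-2}\log m$.

\section{Our algorithm and main theorem}

\begin{theorem}[\textbf{Coreset for \kzC{}}]\label{thm:main}
Fix $z\ge1$. Given $n$ points $X\subseteq\R^d$, an integer $k\ge1$ and $\eps,\delta\in(0,1/2)$, a randomized algorithm computes in time $O(ndk+nd\log(n/\delta))$ a weighted subset of $X$ of size
\[
O\Big(\Lambda\,\eps^{-4}k\log\frac k{\eps\delta}\Big)\le O\Big(\min\{\eps^{-2z-2},\,\eps^{-4}k\}\cdot k\log\frac k{\eps\delta}\Big)
\]
that is an $\eps$-coreset with probability at least $1-\delta$. In particular, the bounds~\eqref{eq:HVsize} and~\eqref{eq:HVtime} hold.
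\end{theorem}

\noindent
In Algorithm~\ref{alg:main}, $\kappa$ is a sufficiently large constant depending on $z$. The hidden constants in the error analysis do not depend on $\kappa$.

\begin{algorithm}[ht]
\caption{One round of importance sampling}\label{alg:main}
\KwIn{$X\subseteq\R^d$ with $|X|=n$, $k\ge1$, $\eps\in(0,1/8]$ and $\delta\in(0,1/2)$.}
\KwOut{A weighted subset of $X$.}
$m\leftarrow\big\lceil\kappa\,\Lambda\,\eps^{-4}k\ln\frac k{\eps\delta}\big\rceil$. If $n\le m$, return $X$\;
Compute $A$ by Lemma~\ref{lm:seeding}, and the clusters $X_a$\;
If $\cost_z(X,A)=0$, return $A$ with weights $|X_a|$\;
Draw $x_1,\dots,x_m$ independently from the distribution $p$ in~\eqref{eq:p}\;
Return the points $x_i$ with weights $1/(m\,p(x_i))$, adding the weights of repeated points\;
\end{algorithm}

\subsection{Proof of the main Theorem~\ref{thm:main}}

The outputs in Lines 1 and 3 preserve all costs exactly. For the analysis we therefore assume that Line 4 is reached, and we fix $A$ and assume that it is a reference set. The main theorem follows from two statements, proved in Sections~\ref{sec:sym} and~\ref{sec:signs}.

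\begin{lemma}[\textbf{Symmetrization}]\label{lm:sym}
For every $t>0$,
\[
\Pr\big[\exists C\in\calC:\ |\avg(f_C)-1|>2t+\eps\big]\le4\Pr\big[\exists C\in\calC:\ |\avg_\sigma(f_C)|>t\big].
\]
\end{lemma}

\begin{theorem}[\textbf{Signed averages are small}]\label{thm:signs}
With probability at least $1-\delta/8$ over the sample and the signs, $|\avg_\sigma(f_C)|\lesssim\eps$ for all $C\in\calC$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Line 2 fails to give a reference set with probability at most $\delta/2$. If it succeeds, Lemma~\ref{lm:sym} and Theorem~\ref{thm:signs} show that the output is an $O(\eps)$-coreset except with probability $4\cdot\delta/8$. Running the algorithm with $\eps$ divided by a large constant gives an $\eps$-coreset and changes $m$ by a constant factor.

Lines 2 and 3 and the computation of $p$ take time $O(ndk+nd\log(1/\delta))$. The $m<n$ draws take time $O(n\log n)$ by binary search in the prefix sums of $p$.
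\end{proof}

\subsection{Analyzing the sampling error}\label{sec:sym}

This is the classical double-sample argument~\cite{VC71,Pol84}.

\begin{proof}[Proof of Lemma~\ref{lm:sym}]
Let $x'_1,\dots,x'_m$ be a second, independent sample, with averages $\avg'$. By Observation~\ref{ob:basic}(c), $\E f_C^2\lesssim k\,\E f_C=k$. So for each fixed $C$, Chebyshev's inequality gives
\[
\Pr\big[|\avg'(f_C)-1|>\eps\big]\le O\big(k/(m\eps^2)\big)\le1/2.
\]
Whenever the first sample has a $C$ with $|\avg(f_C)-1|>2t+\eps$, apply this bound to one such $C$. It follows that
\[
\Pr\big[\exists C:|\avg(f_C)-1|>2t+\eps\big]\le2\Pr\big[\exists C:|\avg(f_C)-\avg'(f_C)|>2t\big].
\]
Exchanging $x_i$ and $x'_i$ whenever $\sigma_i=-1$ preserves the joint law of the two samples, and turns the last difference into $\avg_\sigma(f_C)-\avg'_\sigma(f_C)$. If this exceeds $2t$ in absolute value, one of its two terms exceeds $t$ in absolute value. The two samples have the same law, so a union bound finishes the proof.
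\end{proof}

\subsection{Analyzing the signed averages}\label{sec:signs}

We need the following net, constructed in Section~\ref{sec:net}. Its construction is the only step that uses more about Euclidean space than the triangle inequality.

\begin{lemma}[\textbf{A net on the sample}]\label{lm:net}
For every outcome $x_1,\dots,x_m$ of the sampling there is a set $\calN\subseteq\calC$ with $\log|\calN|\lesssim k\eps^{-2}\log m$ such that every $C\in\calC$ has a $C'\in\calN$ with
\[
|f_C(x_i)-f_{C'}(x_i)|\lesssim\eps\,\big(1+f_C(x_i)+f_{C'}(x_i)\big)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:signs}]
Since $0\le h_a\le2|A|$ and $\E h_a=1$, the Chernoff bound shows that $\avg(h_a)\le2$ for all $a\in A$, except with probability $|A|\,e^{-m/(6|A|)}\le\delta/16$. Fix such a sample and its net $\calN$. Observation~\ref{ob:basic} gives
\begin{equation}\label{eq:mass}
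\avg(h_a^2)\lesssim k\quad\text{for all }a\in A,\qquad \avg(1+f_C)\lesssim\avg(1+g_C)\lesssim1\quad\text{for all }C\in\calC.
\end{equation}

Write $f_C=g_C+b_C+e_C$, where $b_C$ equals $f_C-g_C$ at points with $1+f_C\le\eps^{-z}$ and is zero elsewhere. Wherever $e_C\ne0$ we have $(1+f_C)^{-1/z}<\eps$. Wherever $b_C\ne0$ we have $1\le1+f_C\lesssim\min\{\eps^{-z},k\}$, and hence $(1+f_C)^{1-2/z}\lesssim\Lambda$ by~\eqref{eq:Lambda}. Observation~\ref{ob:basic}(a) now gives $|e_C|\lesssim\eps\,(1+f_C)$ and $b_C^2\lesssim\Lambda\,(1+f_C)$. By~\eqref{eq:mass},
\begin{equation}\label{eq:split}
\avg(|e_C|)\lesssim\eps\qquad\text{and}\qquad\avg(b_C^2)\lesssim\Lambda.
\end{equation}

By Hoeffding's inequality and a union bound, the signs satisfy
\begin{equation}\label{eq:good}
|\avg_\sigma(h_a)|\le\eps\quad\text{for all }a\in A,\qquad|\avg_\sigma(b_{C'})|\le\eps\quad\text{for all }C'\in\calN,
\end{equation}
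except with probability
\[
2|A|\exp\big(-\Omega(m\eps^2/k)\big)+2\exp\big(O(k\eps^{-2}\log m)-\Omega(m\eps^2/\Lambda)\big).
\]
Put $L=\ln\frac k{\eps\delta}$. Then $m\eps^2/k\ge\kappa L$ and $m\eps^2/\Lambda\ge\kappa k\eps^{-2}L$, while $\log m\lesssim L+\log\kappa$. So this probability is at most $\delta/16$ when $\kappa$ is large.

Assume~\eqref{eq:good}, take any $C\in\calC$, and let $C'\in\calN$ be as in Lemma~\ref{lm:net}. We bound the four terms of $f_C=(f_C-f_{C'})+g_{C'}+b_{C'}+e_{C'}$:
\begin{align*}
|\avg_\sigma(f_C-f_{C'})|&\le\avg(|f_C-f_{C'}|)\lesssim\eps,&&(\text{Lemma~\ref{lm:net} and Ineq.~\eqref{eq:mass}})\\
|\avg_\sigma(g_{C'})|&\lesssim\max_{a\in A}|\avg_\sigma(h_a)|\le\eps,&&(\text{Observation~\ref{ob:basic}(b) and Ineq.~\eqref{eq:good}})\\
|\avg_\sigma(b_{C'})|&\le\eps,&&(\text{Ineq.~\eqref{eq:good}})\\
|\avg_\sigma(e_{C'})|&\le\avg(|e_{C'}|)\lesssim\eps.&&(\text{Ineq.~\eqref{eq:split}})
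\end{align*}
Adding them proves the theorem.
\end{proof}

\subsection{Proof of the main technical Lemma~\ref{lm:net}}\label{sec:net}

We first treat a single center.

\begin{lemma}[\textbf{Squared distances lie near few three-dimensional subspaces}]\label{lm:subspaces}
For any $x_1,\dots,x_m\in\R^d$ there is a family $\calV$ of at most $m(2m+1)^{1/\eps^2}$ linear subspaces of $\R^m$, each of dimension at most $3$, with the following property. For every $c\in\R^d$, some member of $\calV$ contains a vector $q$ with
\[
q_i\in(1\pm4\eps)\,\|x_i-c\|^2\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Let $x_j$ be nearest to $c$ among the given points. Write $c=x_j+\ell u$ with $\ell\ge0$ and $\|u\|=1$, and put $y_i=x_i-x_j$. Then $\ell\le\|x_i-c\|$ and $\|y_i\|\le2\|x_i-c\|$ for all $i$. Start from $v=0$. As long as one of the unit vectors $e=\pm y_i/\|y_i\|$, with $y_i\ne0$, satisfies $\langle u-v,e\rangle>\eps$, replace $v$ by $v+\eps e$. Such a step lowers $\|u-v\|^2$ by $2\eps\langle u-v,e\rangle-\eps^2>\eps^2$, so there are at most $\eps^{-2}$ steps. At the end, $|\langle u-v,y_i\rangle|\le\eps\|y_i\|$ for all $i$. Set
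\[
q_i:=\|y_i\|^2-2\ell\langle v,y_i\rangle+\ell^2.
\]
With $u$ in place of $v$ this expression equals $\|x_i-c\|^2$, so its error is at most $2\eps\ell\|y_i\|\le4\eps\|x_i-c\|^2$. The vector $q$ lies in the span of $(\|y_i\|^2)_i$, $(\langle v,y_i\rangle)_i$ and $(1,\dots,1)$. This span is determined by $j$ and the sequence of steps, for which there are at most $m(2m+1)^{1/\eps^2}$ choices.
\end{proof}

\noindent
A subspace is closed under scaling, so the same family serves after we divide by the cost of any center set. It remains to round and count.

\begin{proof}[Proof of Lemma~\ref{lm:net}]
Consider $C\in\calC$. For each $c\in C$, let $q^c$ be the vector of Lemma~\ref{lm:subspaces} divided by $\cost_z(X,C)^{2/z}$. It lies in a member of $\calV$, and it is nonnegative because $\eps\le1/8$. Put
\[
F_i^c:=\frac{(q_i^c)^{z/2}}{p(x_i)},\qquad\text{so that}\qquad F_i:=\min_{c\in C}F_i^c\in(1\pm O(\eps))\,f_C(x_i).
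\]
Call the integer vector $(\lfloor F_i/\eps\rfloor)_{i\le m}$ the \emph{label} of $C$, and let $\calN$ contain one center set for each label that occurs. If $C$ and $C'$ share a label, their values $F_i$ differ by at most $\eps$, which gives the required inequality.

We now count labels. By Observation~\ref{ob:basic}(c), there is an integer $T\lesssim k/\eps\le m$, independent of $C$, such that $F_i\le T\eps$ for all $i$. Hence the label of $C$ is the coordinatewise minimum of the at most $k$ vectors
\[
\big(\min\{T,\lfloor F_i^c/\eps\rfloor\}\big)_{i\le m},\qquad c\in C.
\]
Each of these is determined by which of the $mT$ inequalities
\[
q_i\ge\big(t\,\eps\,p(x_i)\big)^{2/z},\qquad i\in\{1,\dots,m\},\quad t\in\{1,\dots,T\},
\]
hold at $q=q^c$. The inequalities do not depend on $C$, and by Fact~\ref{fact:planes} they have $O((mT)^3)$ patterns on each member of $\calV$. Therefore
\[
|\calN|\le\big(|\calV|\cdot O((mT)^3)\big)^k=m^{O(k/\eps^2)}.\qedhere
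\]
\end{proof}

\begin{remark}
The proof also covers inputs with positive weights $\omega(x)$. Read sums over $X$ as weighted sums and cluster sizes as total weights, and draw $x$ with probability $\omega(x)p(x)$. In Section~\ref{sec:seeding}, draw $x$ in proportion to $\omega(x)\,d^z(x,A)$.
\end{remark}

\section{Proof of Lemma~\ref{lm:seeding}}\label{sec:seeding}

This is the argument of Aggarwal, Deshpande and Kannan~\cite{ADK09}, written for general $z$.

\begin{proof}
Let $A$ start as one point of $X$. In each of $\lceil2^{z+5}k\rceil$ rounds, add a point $x\in X$ drawn with probability proportional to $d^z(x,A)$, doing nothing if the cost is already zero. This takes time $O(ndk)$. We show that the final cost exceeds $\tau:=2\cdot6^z\,\OPT_z$ with probability at most $e^{-k}$. The best of $\lceil\ln(2/\delta)/k\rceil$ independent runs then proves the lemma.

Let $Y$ be a nonempty cluster of a fixed optimal solution, with center $o$. Put $s=(\cost_z(Y,\{o\})/|Y|)^{1/z}$ and $D=d(o,A)$. Minkowski's inequality gives $\cost_z(Y,A)\le|Y|(D+s)^z$. Call $Y$ \emph{settled} if $D\le5s$. Settled clusters stay settled, and together they cost at most $\tau/2$. By Markov's inequality, at least half of the points of $Y$ lie within $2s$ of $o$, and drawing any of them settles $Y$. If $Y$ is unsettled, each of these points has $d(x,A)\ge D-2s\ge(D+s)/2$, so they carry at least a $2^{-z-1}$ fraction of $\cost_z(Y,A)$.

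While the cost exceeds $\tau$, unsettled clusters carry at least half of it, so a round settles a new cluster with probability at least $2^{-z-2}$. Call a round successful if it settles a new cluster or starts with cost at most $\tau$. Whatever the past, each round succeeds with probability at least $2^{-z-2}$. The number of successes therefore dominates a binomial variable of mean at least $8k$. If the final cost exceeds $\tau$, there were at most $k$ successes. By Fact~\ref{fact:tails}, this has probability at most $e^{-k}$.
\end{proof}

\end{document}
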